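# Optimal Strategyproof Classification for Every Sample Size and Every Concept Class

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In strategyproof (SP) classification with shared inputs, $n$ self-interested agents label the same data points, and a mechanism must select a classifier of low total error without rewarding false labels. Meir, Almagor, Michaely and Rosenschein gave a lower bound of $3-\frac2n$ on the approximation ratio. It concerns one class of three concepts and uniform weights, and it needs either infinite datasets or extra assumptions on the mechanism.

We remove these restrictions. Our primary result is that the best ratio that can be guaranteed on datasets of at most $k$ points is
$$3-\frac2n-\Theta\!\left(\frac{\log\min\{n,k\}}{k}\right),$$
with absolute constants. The lower bound holds for every SP mechanism, and the upper bound comes from a new mechanism that works for every concept class. For datasets of unrestricted size, we then find the exact optimal ratio for every concept class and every weight vector. In particular, for $n\ge3$ the bound $3-\frac2n$ is tight for a class if and only if the class is not a product of independent binary decisions.

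**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Theory, Algorithms, Economics

**Keywords:** Strategyproofness, Classification, Random dictatorship

## 1. INTRODUCTION

When the labels of a dataset are supplied by parties who care about the resulting classifier, minimizing the empirical error invites manipulation. Approximate mechanism design without money asks how much accuracy must be given up to make honest labeling a dominant strategy.

We study this question for binary classification with shared inputs. Letting a random agent choose the classifier is SP and gives a $(3-\frac2n)$-approximation. We determine for which concept classes one can do better, and how much better one can do on a dataset of a given size.

### 1.1 Motivation

A designer works with a particular concept class, particular weights, and finitely many data points. A lower bound for one specially built class says nothing about her class. A bound for infinite datasets says nothing about her dataset, since a finite dataset leaves the agents fewer ways to lie.

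**An example.** Several examiners mark the same exam scripts as pass or fail, and a single passing score must then be fixed. Scripts with equal scores are copies of one input point, and an examiner may pass some of them and fail others. The concept class consists of thresholds. Our results determine the best ratio for equally weighted examiners, including the order of its dependence on the number of scripts.

### 1.2 Related Work

**Strategyproof classification.** Meir, Procaccia and Rosenschein proved a tight bound of 2 for two constant classifiers [11], and the upper bound $3-\frac2n$ for shared inputs and uniform weights [12]; see also [13].

The closest work is by Meir, Almagor, Michaely and Rosenschein [10], who extended the upper bound to weighted agents. Their main theorem states that, for one class of three concepts and uniform weights, every SP mechanism has ratio above $3-\frac2n-\epsilon$ on some possibly infinite dataset. They obtain finite datasets when the mechanism is invariant under duplication of the data, or uses only multiples of a fixed probability. Their construction then uses at least order $n/\epsilon$ points.

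We use only the upper bound from [10], because the lower-bound argument there has a gap. Lemma 8 of [10] derives from strategyproofness alone that the outcome depends only on the agents' rankings. The strict inequality in its proof points the wrong way, since the differences being multiplied are nonpositive. Letting one agent choose between one concept and the uniform lottery over the other two is a counterexample. The main theorem of [10] is nevertheless true, and follows from Theorem 3 below.

**Random dictatorship.** Gibbard [6] characterized SP randomized voting rules. Hylland [8] showed that unanimous SP rules on unrestricted cardinal utilities, with at least three alternatives, are random dictatorships. Dutta, Peters and Sen [4] gave another proof, and a limit theorem for increasingly fine utility grids. These results offer another route to the limiting bound for three concepts. They do not give our rate, and they require unrestricted preferences, which labels cannot induce for a general concept class. Our plan of measuring the power of coalitions and adding it up comes from this literature.

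**Other related work.** Feldman, Fiat and Golomb [5] study facility location with a fixed set of candidates. In $\mathbb R^d$ they prove a lower bound of $3-\frac2{d+1}$ for mechanisms that see only favorite candidates, and of 2 for general mechanisms. Dokow et al. [3] relate deterministic facility location to problems on the binary cube. Huang et al. [7] give recent tight bounds for SP regression.

### 1.3 Our Contribution

We first prove a lower bound for finite datasets that holds for all SP mechanisms and all weights (Theorem 3). We then match it, for uniform weights, with a new mechanism (Theorem 9). It follows that $\Theta(\frac1\epsilon\log\min\{n,\frac1\epsilon\})$ points are necessary and sufficient to force a ratio within $\epsilon$ of $3-\frac2n$.

Finally, we compute the optimal ratio for every concept class and every weight vector (Theorem 13). The weighted mechanism of [10] turns out to be exactly optimal for every class that is not a product of binary decisions.

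The main tool is an inequality for two coalitions whose reports move along a line (Lemma 4). We use no characterization theorem from social choice.

## 2. MODEL AND NOTATIONS

### 2.1 Classification

**Classifiers.** We follow the model of [10, 12]. The input space $\mathcal X$ is finite, and $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ is a nonempty concept class. The agents form a set $I$ of size $n\ge2$, with positive weights $w_i$ that sum to 1. For a coalition $S\subseteq I$, let $w(S)=\sum_{i\in S}w_i$.

An instance consists of a public finite list $X$ of points of $\mathcal X$, and a private labeling of this list by each agent. As in [10], a point may appear several times, and its copies are labeled separately. An agent's *cost* for a concept is the number of her labels that it contradicts. The *global risk* is the weighted sum of the costs. Both extend to lotteries by expectation.

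**Mechanisms.** A mechanism maps instances to lotteries over $\mathcal C$. It is *SP* if no agent can ever lower her expected cost by changing her labels. It has *ratio* $L\ge1$ if its global risk is always at most $L$ times that of the best concept.

Let $\rho(\mathcal C,\mathbf w,k)$ be the infimum of the ratios of SP mechanisms on instances with at most $k$ data points. Let $\rho(\mathcal C,\mathbf w)$ be the same quantity for all finite instances. Put
$$\alpha_{\mathbf w}=\Big(\sum_{i\in I}\frac{w_i}{2(1-w_i)}\Big)^{-1}.$$
For uniform weights, $1+\alpha_{\mathbf w}=3-\frac2n$.

**THEOREM 1** ([10, Theorem 19]). *For all $\mathcal C$ and $\mathbf w$, we have $\rho(\mathcal C,\mathbf w)\le1+\alpha_{\mathbf w}\le3-\frac2n$. The ratio $1+\alpha_{\mathbf w}$ is guaranteed by making agent $i$ a dictator with probability proportional to $w_i/(1-w_i)$.*

Constants in asymptotic notation are absolute.

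### 2.2 Utilities and Coalitions

Our lower bounds use a set $T$ of $d$ input points, each appearing $2M$ times in $X$. Only the *pattern* of a concept, meaning its restriction to $T$, then matters. We describe an outcome by its expected pattern $q\in[0,1]^T$.

A *utility* is an affine function of $q$. Its *coefficients* are those of its linear part. Two utilities are *equivalent* if they agree up to a positive factor and an additive constant.

An agent who gives the label 1 to $M+u_j$ copies of each point $j$ has cost $\text{const}-2\sum_ju_jq_j$. Hence every utility with integer coefficients in $[-M,M]$ is induced, up to equivalence, by a labeling. We fix one such labeling for each of these equivalence classes. To *report* $u$ is to submit the labeling fixed for the class of $u$. Thus $u$ and $2u$ are the same report.

For a pattern $x$, let $H_x(q)=\sum_j|q_j-x_j|$, which is affine on $[0,1]^T$. The labeling fixed for $-H_x$ is the one that agrees with $x$ on every copy.

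The next lemma is standard; part (a) is the partial group strategyproofness of [9].

**LEMMA 2** (COALITIONS). *For any SP mechanism, and any choice of the fixed labelings:*

*(a) Given the labels of the agents outside $S$, no reports of $S$ give a larger value of $u(q)$ than all its members reporting $u$.*

*(b) If the ratio is finite and all agents report $u$, then the outcome is supported on patterns that maximize $u$.*

*Proof.* For (a), switch the members of $S$ to $u$ one at a time. No switch decreases $u(q)$. For (b), let $x$ be a pattern maximizing $u$. If all agents label according to $x$, the optimal risk is 0, so the outcome is $x$. Now apply (a) with $S=I$. □

## 3. RESULTS

### 3.1 A Lower Bound for Finite Datasets

Call $\mathcal C$ *triangular* if it has exactly three patterns on some pair of points. The class used in [10] is triangular, and so are thresholds on two or more points.

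**THEOREM 3.** *For every triangular class $\mathcal C$, all $n,k\ge2$ and all weights $\mathbf w$,*
$$\rho(\mathcal C,\mathbf w,k)\ \ge\ 1+\alpha_{\mathbf w}-O\!\left(\frac{\log\min\{n,k\}}{k}\right).$$

The proof has four steps.

1. Two coalitions that move along a line have almost additive effects.
2. A good ratio limits the power of each coalition.
3. A suitable measure of power is subadditive, up to an error proportional to the coalition's weight.
4. Summing along a binary tree shows that some small coalition has too much power.

The first two steps hold for any class and any $T$, and will be used again in Section 3.3. Let $K\ge2$ be an integer and put $M=8K$.

**LEMMA 4** (RECTANGLE). *Fix an SP mechanism, disjoint coalitions $A,B$, the labels of all other agents, and signs $\varepsilon_A,\varepsilon_B\in\{\pm1\}$. Let $a,b$ be utilities with integer coefficients in $[-4,4]$, and put $m=a+b$ and $v=a-b$. For integers $0\le\sigma\le\sigma_0\le K$ and $0\le\tau\le\tau_0\le K$, let $q_{\sigma,\tau}$ be the outcome when*
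$$A\text{ reports }\varepsilon_A(Km+\sigma v),\qquad B\text{ reports }\varepsilon_B(Km-\tau v).$$
*If all the values $v(q_{\sigma,\tau})$ lie in an interval of length $D$, then*
$$\big|m(q_{\sigma_0,\tau_0})-m(q_{\sigma_0,0})-m(q_{0,\tau_0})+m(q_{0,0})\big|\le 2D/K.$$

These reports have coefficients in $[-M,M]$. When $\sigma_0=\tau_0=K$, which is our default, $A$ moves from $\varepsilon_Am$ to $\varepsilon_Aa$, and $B$ moves from $\varepsilon_Bm$ to $\varepsilon_Bb$.

*Proof.* Put $f(\sigma,\tau)=Km(q_{\sigma,\tau})$ and $h(\sigma,\tau)=v(q_{\sigma,\tau})$. Let $\Delta_1,\Delta_2$ be the forward differences in $\sigma$ and $\tau$. Applying Lemma 2(a) to two consecutive reports of $A$ gives
$$\varepsilon_A(\Delta_1f+\sigma\Delta_1h)\le0\le\varepsilon_A\big(\Delta_1f+(\sigma+1)\Delta_1h\big).$$
In particular, $h$ is monotone in $\sigma$. Let $\hat\sigma=\sigma+1$ if $\varepsilon_A=1$, and $\hat\sigma=\sigma$ otherwise. Then
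$$e_1:=\Delta_1f+\hat\sigma\Delta_1h\in[0,|\Delta_1h|].$$
Define $\hat\tau$ from $\varepsilon_B$ in the same way. The same argument shows that $h$ is monotone in $\tau$, and
$$e_2:=\Delta_2f-\hat\tau\Delta_2h\in[0,|\Delta_2h|].$$

Let $\lambda=\hat\tau/(\hat\sigma+\hat\tau)$, with $\lambda=\frac12$ if $\hat\sigma=\hat\tau=0$. Since $\lambda\hat\sigma=(1-\lambda)\hat\tau$, the terms in $h$ cancel in the following combination:
$$\lambda\,\Delta_2e_1+(1-\lambda)\,\Delta_1e_2=\Delta_1\Delta_2f.\tag{1}$$

For fixed $\sigma$, the number $\lambda\in[0,1]$ is nondecreasing in $\tau$. As $e_1\ge0$, summation by parts gives
$$\sum_{\tau<\tau_0}\lambda\,\Delta_2e_1\le e_1(\sigma,\tau_0)\le|\Delta_1h(\sigma,\tau_0)|.$$
By monotonicity of $h$, these bounds sum to at most $D$ over $\sigma<\sigma_0$. Likewise $1-\lambda$ is nondecreasing in $\sigma$, so the second term of (1) also sums to at most $D$. Hence $\sum_{\sigma<\sigma_0,\tau<\tau_0}\Delta_1\Delta_2f\le2D$, which is one of the two required inequalities.

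For the other, negate $a,b,\varepsilon_A,\varepsilon_B$. This leaves all reports unchanged and negates $m$. □

We next describe the hard instances, which are variants of those in [10, 11]. Let $x,y$ be patterns of $\mathcal C$ at Hamming distance 2. Let $1\le\mu\le M/4$ be an integer, and put $\delta=\mu/M$. A *leaning* agent labels $M+\mu$ copies of each point according to $y$, and the other $M-\mu$ according to $x$. Her cost is
$$(M-\mu)H_x(q)+(M+\mu)H_y(q)\ \ge\ 2(M+\mu)-2\mu H_x(q).\tag{2}$$
Define the *power* of $S$ as $P(S)=\min\{1,H_x(q)/2\}$, where $q$ is the outcome when the members of $S$ lean and all other agents label according to $x$.

For $0<\eta<1$, an *$\eta$-partition* divides $I$ into groups, each of which is a singleton or has weight at most $\eta$. There is one with at most $\min\{n,2/\eta+1\}$ groups: start from singletons, and repeatedly merge two groups of weight at most $\eta/2$ each.

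**LEMMA 5** (POWER). *Suppose the mechanism has ratio $L\le3$ on $X$.*

*(a) $P(S)\le4w(S)$ for every $S$.*

*(b) If an $\eta$-partition satisfies $\sum_GP(G)\ge1-\gamma$, where $\gamma\ge0$, then $L\ge1+\alpha_{\mathbf w}-2\gamma-2\eta-8\delta$.*

*Proof.* Let $s=w(S)$ and $h=H_x(q)$ in the instance defining $P(S)$. The global risk of $x$ is $2s(M+\mu)$. By (2),
$$s\big(2(M+\mu)-2\mu h\big)+2(1-s)Mh\le2Ls(M+\mu).$$
This rearranges to $h\big(\frac{M}{M+\mu}-s\big)\le(L-1)s$. Therefore
$$2P(S)(1-s-\delta)\le(L-1)s.\tag{3}$$
For $s\le\frac12$ this gives (a), since $\delta\le\frac14$. For $s>\frac12$, part (a) follows from $P(S)\le1$.

By (3) and (a), every group satisfies
$$P(G)\le(L-1+8\delta)\frac{w(G)}{2(1-w(G))}\le\frac{L-1+8\delta}{1-\eta}\sum_{i\in G}\frac{w_i}{2(1-w_i)}.$$
Summing gives $L-1+8\delta\ge(1-\gamma)(1-\eta)\alpha_{\mathbf w}$. Since $\alpha_{\mathbf w}\le2$, part (b) follows. □

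*Proof of Theorem 3.* We may assume $k\ge64$, as the implied constant covers smaller $k$. Fix an SP mechanism with ratio $L\le3$. Let $T$ be a pair of points with three patterns, and let $K=\lfloor k/32\rfloor$. Then $|X|=4M\le k$.

After exchanging the names of the labels at some points, the patterns are $x=10$, $y=01$ and $z=00$. We describe an outcome by the vector $p=(p_y,p_z)$ of the probabilities of $y$ and $z$. Here $p_y=q_2$ and $p_z=1-q_1-q_2$. Write
$$H=H_x=2p_y+p_z.$$

Take $\mu=1$. Since $H_y=2-H$, a leaning agent has cost $\text{const}-2H$. We fix her labeling as the report for $H$. Thus $2P(S)$ is the value of $H$ when $S$ reports $H$ and the others report $-H$.

**LEMMA 6** (LOCALITY). *Suppose all agents outside $S$ report $-r$, where $r=\lambda p_y+p_z$ and $1\le\lambda\le2$. Whatever $S$ reports, $p_y+p_z\le8w(S)$.*

*Proof.* Let $p'$ be the outcome after the agents outside $S$ switch to $-H$. Using Lemma 2(a), first for these agents and then for $S$, we get
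$$p_y+p_z\le r(p)\le r(p')\le H(p')\le2P(S)\le8w(S).\qquad□$$

We use six linear functions of $p$, indexed modulo 6:
$$\theta_0=p_y+p_z,\quad\theta_1=p_z,\quad\theta_2=-p_y,\quad\theta_3=-p_y-p_z,\quad\theta_4=-p_z,\quad\theta_5=p_y.$$
They satisfy $\theta_{j-1}+\theta_{j+1}=\theta_j$ and $\theta_{j+3}=-\theta_j$.

Let $W_S(u)$ be the value of $u$ when $S$ reports $u$ and all other agents report $\theta_3$. Define
$$g(S)=W_S(\theta_1)+W_S(\theta_5)-W_S(\theta_0).$$
By Lemma 2(b), $g(I)=1$.

**LEMMA 7** (SUBADDITIVITY). *For disjoint $A,B$ with union $S$,*
$$g(S)\le g(A)+g(B)+O(w(S)/K).$$

*Proof.* Let the agents outside $S$ report $\theta_3$. Let $p(i,j)$ be the outcome when $A$ reports $\theta_i$ and $B$ reports $\theta_j$. Put $s_j=p(j,j+1)$ and $t_j=p(j,j+2)$. In this proof, $\approx$ denotes equality up to $O(w(S)/K)$.

By Lemma 6, we can apply Lemma 4 with $D=O(w(S))$. Taking $(a,b)=(\theta_{j-1},\theta_{j+1})$ with signs $(+,+)$ gives
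$$\theta_j(p(j,j))\approx\theta_j(s_{j-1}+s_j-t_{j-1}).$$
Taking $(a,b)=(\theta_{j+1},\theta_{j-1})$ with signs $(+,-)$ gives
$$\theta_j(p(j,j+3))\approx\theta_j(t_j+t_{j+1}-s_{j+1}).$$

Subtract the second relation from the first, multiply by $(-1)^j$, and sum over $j$. On the right, the function applied to each $s_j$ and each $t_j$ is $\pm(\theta_j-\theta_{j-1}-\theta_{j+1})=0$. Hence
$$\sum_{j=0}^5(-1)^j\theta_j(p(j,j))\approx\sum_{j=0}^5(-1)^j\theta_j(p(j,j+3)).\tag{4}$$

The functions $\theta_2,\theta_3,\theta_4$ are nonpositive on all outcomes, and $S$ can obtain $p=0$ by reporting $\theta_3$. By Lemma 2(a), the terms $j=2,3,4$ on the left of (4) vanish. So the left side equals $-g(S)$.

On the right, the terms $j=0$ and $j=3$ are $W_A(\theta_0)$ and $W_B(\theta_0)$. The remaining terms are
$$-\theta_1(p(1,4))-\theta_5(p(5,2))-\theta_1(p(4,1))-\theta_5(p(2,5)).$$
Since $\theta_4=-\theta_1$, Lemma 2(a) for $B$ gives $\theta_1(p(1,4))\le\theta_1(p(1,3))=W_A(\theta_1)$. Similarly, the other three values are at most $W_A(\theta_5)$, $W_B(\theta_1)$ and $W_B(\theta_5)$. So the right side of (4) is at least $-g(A)-g(B)$. □

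**LEMMA 8** (TRANSFER). *$g(S)\le P(S)+O(w(S)/K)$.*

*Proof.* Since $\theta_0\ge\theta_1$ and $H\ge2\theta_5$ on all outcomes, Lemma 2(a) gives
$$g(S)\le W_S(\theta_5)\le W_S(H)/2.$$

Apply Lemma 4 with $A=S$, $B=I\setminus S$, signs $(+,-)$, and
$$a=-p_y-2p_z,\qquad b=3\theta_0,\qquad m=H.$$
The reports of $B$ are nonnegative combinations of $-H$ and $\theta_3$. Thus Lemma 6 gives $D=O(w(S))$.

At the two corners where $A$ reports $a$, the outcome is $x$. Indeed, $B$ could obtain $x$ by also reporting $a$, and $x$ is the unique maximizer of both $-H$ and $\theta_3$. So $H=0$ at these corners. At the other two corners, $H$ takes the values $W_S(H)$ and $2P(S)$, which therefore differ by $O(w(S)/K)$. □

To finish, take a $\frac1k$-partition with at most $\min\{n,2k+1\}$ groups, and place the groups at the leaves of a balanced binary tree. Apply Lemma 7 at every internal node and Lemma 8 at every leaf. The coalitions at any one level have total weight at most 1, so
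$$1=g(I)\le\sum_GP(G)+O\!\left(\frac{\log\min\{n,k\}}{K}\right).$$
Lemma 5(b), with $\eta=1/k$ and $\delta=1/M$, proves the theorem. ■

### 3.2 A Matching Mechanism

We now show that the logarithm in Theorem 3 is necessary. In this section the weights are uniform, $|X|\le k$, and $N=\min\{n,k\}$.

**THEOREM 9.** *For every class $\mathcal C$, all $n,k\ge2$ and uniform weights,*
$$\rho(\mathcal C,\mathbf w,k)\le3-\frac2n-\Omega\!\left(\frac{\log N}{k}\right).$$

A *favorite* of an agent is a concept of minimum cost under her report. In a *serial dictatorship* the agents act in a given order, and each keeps those remaining concepts that cost her least. Any final tie is broken by a fixed rule. For a fixed order this is SP. If the first few agents have a common favorite, then exactly their common favorites remain after their turns.

We combine the following rules. Each starts by drawing a uniformly random order $\pi_1,\dots,\pi_n$ of the agents.

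- *Random serial dictatorship* (RSD), also known as random priority (see, e.g., [2]), runs the serial dictatorship in this order.
- In the *$t$-panel rule*, the agents $\pi_2,\dots,\pi_{t+1}$ form a panel. If they have a common favorite, $\pi_1$ is *demoted* to the end of the order. The serial dictatorship is then run.

Let $N_0$ be a sufficiently large absolute constant. If $N<N_0$, the *panel random dictator* (PRD) mechanism is simply RSD. Otherwise, PRD runs the $t$-panel rule with probability $\frac1{2kt}$ for each integer $2\le t\le\sqrt N/10$, and runs RSD with the remaining probability. In that case the total probability $h$ of the panel rules satisfies
$$h\le\tfrac12,\qquad h=\Theta\big((\log N)/k\big).$$

A panel rule may reward a lie, but RSD penalizes the same lie by enough to compensate. The general idea of enforcing truthfulness by such a mixture appears in [14].

*Proof of Theorem 9.* We begin with incentives.

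**LEMMA 10.** *PRD is SP.*

*Proof.* Fix an agent $i$ and the reports of the others. Let $F$ and $F'$ be her sets of favorites under her true labels and under a lie.

Let $j_1,\dots,j_{n-1}$ be a uniformly random order of the other agents. Let $Q_t$ be the set of common favorites of $j_1,\dots,j_t$. Let $b_t$ be the least true cost of $i$ on $Q_t$, with $b_t=k$ if $Q_t$ is empty. Then $0\le b_1\le b_2\le\dots\le k$. Define the events
$$E_t=\{Q_t\cap F=\emptyset,\ Q_t\cap F'\ne\emptyset\},\qquad E=\bigcup_tE_t.$$

Under RSD the lie does not help in any order. Suppose the order is $i,j_1,\dots,j_{n-1}$ and some $E_t$ occurs. The lie then produces a concept in $Q_t\cap F'$, which is outside $F$. Costs are integers, so her expected loss under RSD is at least $\Pr(E)/n$.

Under the $t$-panel rule, the lie can help only if it changes the order, so $i$ must be on the panel. If the truth leads to demotion, she already gets a favorite. The only remaining case is that the lie leads to demotion and the truth does not.

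Condition on one of her $t$ possible positions on the panel. Name the other panel members $j_1,\dots,j_{t-1}$, and put $j_t=\pi_1$. These agents are distributed as the beginning of a uniformly random order, and the remaining case is exactly $E_{t-1}$. In this case:

- After the lie, the outcome is in $Q_{t-1}$, so her cost is at least $b_{t-1}$.
- After the truth, her cost is at most $b_t$. Indeed, only agents among $j_1,\dots,j_t$ precede her, so all of $Q_t$ survives until her turn.

Her expected gain under the $t$-panel rule is therefore at most $\frac tn\mathbb E[\mathbf 1_E(b_t-b_{t-1})]$. Her total gain from the panel rules is at most
$$\sum_t\frac1{2kt}\cdot\frac tn\,\mathbb E[\mathbf 1_E(b_t-b_{t-1})]\le\frac{\Pr(E)}{2n},$$
because the sum telescopes. RSD is run with probability at least $\frac12$, so her loss is at least as large. □

We turn to the ratio. Fix an instance and an optimal concept $c^*$. Identify each concept and each labeling with the set of entries of $X$ on which it differs from $c^*$. Let $f_i$ be the labeling of agent $i$, and put $r_i=|f_i|$.

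Call $i$ a *dissenter* if $c^*$ is not one of her favorites, and let $\chi_i$ be the indicator of this. If there are no dissenters, all our rules return a common favorite, which is optimal. So assume there is one, and define
$$a=\frac1n\sum_i\chi_i,\qquad r=\frac1n\sum_ir_i,\qquad r'=\frac1n\sum_i(1-\chi_i)r_i.$$
Then $a\ge1/n$ and $0<r\le k$. Let $\omega$ be the average of $|f_i\cap f_j|$ over pairs of distinct agents.

The *excess* of a concept is $e(c)=\frac1{n-1}\sum_j(|c\triangle f_j|-r_j)$. If $c$ is a favorite of $i$, then $|c\triangle f_i|\le r_i-\chi_i$. We drop the term $j=i$, which is nonpositive, and apply the triangle inequality to the other terms, through $c^*$ or through $f_i$. This gives
$$e(c)\le|c|,\qquad e(c)\le2r_i-\chi_i-\frac2{n-1}\sum_{j\ne i}|f_i\cap f_j|.\tag{5}$$

Define the *saving* of a rule as $s=1-\mathbb E[e]/(2r)$. Its ratio on this instance is $1+(2-\frac2n)(1-s)$. It therefore suffices to show that PRD has saving $\Omega((\log N)/k)$.

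Let $s_0$ be the saving of RSD, and $s_t$ that of the $t$-panel rule. RSD returns a favorite of $\pi_1$, and a panel rule returns a favorite of $\pi_1$ or $\pi_2$. So (5) gives
$$s_0\ge\frac{a+2\omega}{2r}\ge0,\qquad s_t\ge-1.\tag{6}$$

**LEMMA 11** (SAVINGS).

*(a) If $a\le\frac1{10}$ and $r'\ge\frac r{10}$, then $s_0\ge\frac1{60}$.*

*(b) Always $s_0\ge\frac1{60k}$.*

*(c) If $a\ge N^{-1/2}$, then $s_0\ge\frac{N^{1/4}}{4k}$.*

*(d) If $a<N^{-1/2}$ and $r'<\frac r{10}$, then $s_t\ge\frac12$ for $2\le t\le\sqrt N/10$.*

*Proof.* (a) Here $n\ge10$. Let $G$ be the event that none of $\pi_1,\pi_2,\pi_3$ is a dissenter. On $G$, both $c^*$ and the outcome $c$ are favorites of these three agents. Hence each of their three label sets contains exactly half of $c$. By inclusion–exclusion, $|c|$ is at most twice the sum of the sizes of the three pairwise intersections of these sets. So $\mathbb E[e\mathbf 1_G]\le6\omega$.

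Given any non-dissenter as $\pi_1$, the event $G$ has probability at least $1-\frac{2an}{n-1}\ge\frac34$. Using $e\le2r_{\pi_1}$ outside $G$, we obtain
$$\mathbb E[e]\le2r-\tfrac32r'+6\omega.$$
Add three times the inequality $\mathbb E[e]\le2r-2\omega$, which follows from (6). The result is $\mathbb E[e]\le2r-\frac38r'$. Thus $s_0\ge\frac3{160}>\frac1{60}$.

(b) If $a>\frac1{10}$, then (6) gives $s_0\ge\frac1{20k}$. If $r'<\frac r{10}$, then $ak\ge r-r'\ge\frac9{10}r$, and (6) gives $s_0\ge\frac9{20k}$. Otherwise (a) applies.

(c) If $nr\le2k$, then (6) gives $s_0\ge\frac{an}{4k}\ge\frac{\sqrt N}{4k}$. Suppose instead that $nr>2k$. The Cauchy–Schwarz inequality over the entries of $X$ gives
$$n(n-1)\omega+nr=\sum_{i,j}|f_i\cap f_j|\ge(nr)^2/k,$$
so $\omega\ge r^2/(2k)$. By (6),
$$s_0\ge\frac{a+r^2/k}{2r}\ge\sqrt{a/k}\ge N^{1/4}/k.$$

(d) If there is no demotion, then the panel contains a dissenter, and $e\le2r_{\pi_1}$. Given $\pi_1$, the panel contains a dissenter with probability at most $2ta\le\frac15$.

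If there is a demotion, the outcome is a favorite of both $\pi_2$ and $\pi_3$. When $\pi_3$ is a dissenter, we use $e\le2r_{\pi_2}$. Given $\pi_2$, this has probability at most $2a\le\frac1{10}$. When $\pi_3$ is not a dissenter, we use $e\le2r_{\pi_3}$. In total,
$$\mathbb E[e]\le\tfrac15\cdot2r+\tfrac1{10}\cdot2r+2r'\le r.\qquad□$$

If $N<N_0$, the theorem follows from (b). Let $N\ge N_0$. Under the hypotheses of (d), PRD has saving at least $h/2$. Otherwise (a) or (c) applies, and in both cases $s_0\ge N^{1/4}/(4k)$, because $k\ge N\ge N_0$. By (6), the saving of PRD is then at least $N^{1/4}/(8k)-h$. This exceeds $h$ when $N_0$ is large enough. ■

**COROLLARY 12.** *For all $n,k\ge2$ and uniform weights,*
$$\sup_{\mathcal C}\rho(\mathcal C,\mathbf w,k)=3-\frac2n-\Theta\!\left(\frac{\log\min\{n,k\}}k\right).$$
*The same formula holds for each individual triangular class.*

### 3.3 Arbitrary Concept Classes

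Many classes are not triangular. For example, affine halfspaces realize all four patterns on every pair of distinct points. We now treat all classes.

Call $\mathcal C$ a *cube* if there are a concept $c_0$ and disjoint nonempty *blocks* of input points, such that $\mathcal C$ consists exactly of the concepts obtained by flipping $c_0$ on a union of blocks. A class with one concept is a cube with no blocks, and its optimal ratio is 1.

**THEOREM 13.** *Let $|\mathcal C|\ge2$, and let $\mathbf w$ be any weight vector.*

*(a) If $\mathcal C$ is not a cube, then $\rho(\mathcal C,\mathbf w)=1+\alpha_{\mathbf w}$. Moreover, for every $0<\epsilon<1$ there is $k=O(\mathrm{VC}(\mathcal C)^2/\epsilon^3)$, independent of $n$ and $\mathbf w$, such that $\rho(\mathcal C,\mathbf w,k)\ge1+\alpha_{\mathbf w}-\epsilon$. Here $\mathrm{VC}$ denotes the VC dimension.*

*(b) If $\mathcal C$ is a cube, then*
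$$\rho(\mathcal C,\mathbf w)=\max_{S\subseteq I}\frac1{w(S)^2+(1-w(S))^2}\le2.$$

Part (a) applies, for instance, to every class whose size is not a power of two, and to affine halfspaces on any finite set that they do not shatter. Part (b) is a simple refinement of the two-concept analysis of [11, 13], and is proved in the Appendix.

*Proof of Theorem 13(a).* The upper bound is Theorem 1. For the lower bound, we first find three patterns to play the roles of $x,y,z$.

**LEMMA 14.** *If $\mathcal C$ is not a cube, there is a set $T$ of $d\le\mathrm{VC}(\mathcal C)+1$ points such that, after exchanging the names of the labels at some points, one of the following holds:*

*(i) $d=2$, and the patterns are exactly $10,01,00$.*

*(ii) $d\ge3$, every unit vector is a pattern, and the zero vector is not.*

*Proof.* Discard the points on which all concepts agree. Call two remaining points *twins* if their labels are equal under all concepts, or opposite under all concepts. Choose one point from each class of twins. If $\mathcal C$ shattered the chosen set, it would be a cube whose blocks are the twin classes. So the chosen set has a minimal subset $T$ that is not shattered, and $2\le|T|\le\mathrm{VC}(\mathcal C)+1$.

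Rename the labels so that the zero vector is missing on $T$. Each set $T\setminus\{j\}$ is shattered, so the $j$th unit vector is a pattern. For $d\ge3$ this is (ii). For $d=2$, the pattern $11$ also occurs, since the two points are not twins. Exchanging the labels at both points gives (i). □

In case (i), let $(x,y,z)=(10,01,00)$ and
$$(\ell_x,\ell_y,\ell_z)=(q_1,\ q_2,\ 1-q_1-q_2).$$
In case (ii), let $x,y,z$ be the first three unit vectors, and
$$\ell_x=q_1+\sum_{j>3}q_j,\qquad\ell_y=q_2+\sum_{j>3}q_j,\qquad\ell_z=q_3+\sum_{j>3}q_j.$$
Put $\ell=\ell_x+\ell_y+\ell_z$. In both cases the following facts hold on the patterns of $\mathcal C$, under every permutation of $x,y,z$.

- The values $\ell_x,\ell_y,\ell_z$ are nonnegative integers, and $\ell\ge1$.
- We have $\ell_y=\ell_z=0$ exactly at $x$, and there $\ell_x=1$.
- We have $H_x\le2\ell$.

Fix an SP mechanism with ratio $L\le3$ on $X$, where $M=8K$ as before. Put $\xi=d/K$. From now on, $\approx$, $\lesssim$ and $\gtrsim$ hide additive errors of $O(\xi)$.

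To *minimize* $a$ is to report $-a$. Given disjoint coalitions $A,B$ and the labels of the other agents, let $q[a,b]$ be the outcome when $A$ minimizes $a$ and $B$ minimizes $b$.

Let $a,b$ be as in Lemma 4, with $m=a+b$. Let $a'$ be either $a$ or $\big((2K-1)a+b\big)/(2K)$. Apply Lemma 4 with signs $(-,-)$, $D=O(d)$, $\tau_0=K$, and $\sigma_0=K$ or $K-1$ respectively. Together with Lemma 2(a), this gives
$$\begin{aligned}m(q[a',b])&\lesssim m(q[a',m])+m(q[m,b])-m(q[m,m])\\&\le m(q[a',a'])+m(q[b,b])-m(q[m,m]).\end{aligned}\tag{7}$$

We use the functions
$$F_x=\ell-\ell_x,\qquad V_x=\ell+\ell_x,\qquad F'=\ell_y+2\ell_z,\qquad V'=\frac{(2K-1)V_x+F'}{2K},$$
and define $F_y,F_z,V_y,V_z$ analogously. Minimizing $F_x$ expresses a preference for $x$, and minimizing $V_x$ expresses an objection to $x$.

In the next two lemmas, $A=S$ and $B=I\setminus S$.

**LEMMA 15** (TWO OUTCOMES). *Let $q$ be one of*
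$$q[F_y,F_x],\qquad q[F_y,F'],\qquad q[V',F'],\qquad q[F_y,H_x],$$
*and let $t$ be the probability that the mechanism returns the pattern $y$ on that profile. Then $\|q-(1-t)x-ty\|_1=O(\xi)$. The first three cases also hold under every permutation of $x,y,z$.*

*Proof.* Apply (7) with the following choices.

| $a$ | $a'$ | $b$ | $m$ |
|---|---|---|---|
| $F_y$ | $F_y$ | $F_x$ | $\ell+\ell_z$ |
| $F_y$ | $F_y$ | $F'$ | $\ell+2\ell_z$ |
| $V_x$ | $V'$ | $F'$ | $2\ell+\ell_z$ |
| $2F_y$ | $2F_y$ | $H_x$ | $2F_y+H_x$ |

Note that $V'=\ell+(1-\frac1K)\ell_x+\frac1{2K}\ell_z$. In each row, $y$ is the only pattern minimizing $a'$, and $x$ is the only pattern minimizing $b$. The patterns minimizing $m$ are exactly $x$ and $y$. By Lemma 2(b) and (7), $m(q)\lesssim m(x)$.

In each row $m$ is integer-valued on patterns, $m(x)\le2$, and $m\ge H_x/2$. Hence every pattern $c\notin\{x,y\}$ satisfies
$$m(c)-m(x)\ge m(c)/3\ge H_x(c)/6.$$
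So $\mathbb E\big[H_x(c)\mathbf 1_{c\notin\{x,y\}}\big]=O(\xi)$, and this expectation bounds the required norm. □

Let $t_1,t_2,t_3,t_4$ be the four probabilities in Lemma 15, in the order listed. Write $\varphi_{xy}(S)=t_1$. Define $\varphi_{xz}(S)$, and the analogous quantities for the other ordered pairs, by permuting $x,y,z$.

**LEMMA 16** (NEUTRALITY). *Put $\varphi(S)=\varphi_{xy}(S)$. All six of these quantities are $\approx\varphi(S)$. Moreover,*
$$\varphi(S)+\varphi(I\setminus S)\approx1,\qquad V_x(q[V_x,F_x])\approx2-\varphi(S),$$
*and the last relation also holds with $y$ or $z$ in place of $x$.*

*Proof.* Lemma 2(a) gives
$$F'(q[F_y,F'])\le F'(q[F_y,F_x]),\qquad F_y(q[F_y,F'])\le F_y(q[V',F']).$$
By Lemma 15, these say that $t_2\lesssim t_1$ and $t_3\lesssim t_2$. Applying Lemma 2(a) again,
$$F_x(q[V',F_x])\le F_x(q[V',F'])\approx t_3\lesssim t_1.$$

On all outcomes, $V_x+F_x=2\ell\ge2$ and $|V_x-V'|=O(\xi)$. Therefore
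$$V_x(q[V_x,F_x])\approx V'(q[V_x,F_x])\ge V'(q[V',F_x])\approx V_x(q[V',F_x])\gtrsim2-t_1.$$
In the other direction, $V_x(q[V_x,F_x])\le V_x(q[F_y,F_x])\approx2-t_1$. Thus
$$V_x(q[V_x,F_x])\approx2-\varphi_{xy}(S).$$

The left side does not change when $y$ and $z$ are exchanged, so $\varphi_{xy}(S)\approx\varphi_{xz}(S)$. Lemma 15 also gives $\varphi_{xy}(S)+\varphi_{yx}(I\setminus S)\approx1$, since both terms refer to the same profile. Hence
$$\varphi_{xy}(S)\approx1-\varphi_{yx}(I\setminus S)\approx1-\varphi_{yz}(I\setminus S)\approx\varphi_{zy}(S).$$
These relations and their permutations connect all six ordered pairs, and the remaining claims follow. □

**LEMMA 17.** *For disjoint $A,B$, we have $\varphi(A\cup B)\lesssim\varphi(A)+\varphi(B)$.*

*Proof.* Let $R=I\setminus(A\cup B)$. Let $q$ be the outcome when $A,B,R$ minimize $F_y,F_z,F_x$ respectively. Apply (7) with $R$ fixed, $a'=a=F_y$ and $b=F_z$, so that $m=V_x$. By Lemmas 15 and 16, each of the three values of $m$ in the last line of (7) is $\approx2-\varphi(A\cup B)$. Thus
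$$V_x(q)\lesssim2-\varphi(A\cup B).$$
Fixing $A$ or $B$ instead of $R$ gives, in the same way,
$$V_y(q)\lesssim2-\varphi(B\cup R)\approx1+\varphi(A),\qquad V_z(q)\lesssim1+\varphi(B).$$
Add the three inequalities and use $V_x+V_y+V_z=4\ell\ge4$. □

It remains to compare $\varphi$ with the power $P$ of Section 3.1, which is defined here because $x$ and $y$ are at distance 2. By Lemma 2(a), $F_x(q[F_y,F_x])\le F_x(q[F_y,H_x])$. Hence $t_4\gtrsim\varphi(S)$.

In the instance defining $P(S)$, the agents outside $S$ minimize $H_x$. If the leaning agents minimized $F_y$ instead of telling the truth, then by Lemma 15 each would have cost $2(M+\mu)-4\mu t_4+O(M\xi)$. By Lemma 2(a), their truthful cost is no larger. Comparing with (2), and using $t_4\le1$, we get
$$P(S)\ge\varphi(S)-O(\xi/\delta).$$

Take an $\eta$-partition with $O(1/\eta)$ groups. Since $\varphi(I)=1$, repeated use of Lemma 17 gives
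$$\sum_GP(G)\ge1-\gamma,\qquad\gamma=O\!\left(\frac d{K\eta\delta}\right).$$
Choose $\eta=\epsilon/8$, $\mu=\lfloor\epsilon M/32\rfloor$ and $K=\lceil C_0d/\epsilon^3\rceil$, where $C_0$ is a large absolute constant. Then $\epsilon/64\le\delta\le\epsilon/32$ and $\gamma\le\epsilon/4$. Lemma 5(b) gives $L\ge1+\alpha_{\mathbf w}-\epsilon$. The dataset has $16Kd=O(d^2/\epsilon^3)$ points. ■

## 4. DISCUSSION

The barrier of $3-\frac2n$ holds for every concept class whose decisions cannot be separated into independent binary choices. For each such class, the distribution over dictators found in [10] is optimal at every weight vector. On a finite dataset the barrier can always be beaten, and Corollary 12 gives the worst-case improvement up to a constant factor.

**Future research.** We do not claim that the sample size in Theorem 13(a) is optimal for classes that are not triangular. The second-order term for unequal weights also remains open, since Theorem 9 treats only uniform weights. Finally, our incentive argument for PRD averages over its random choices. It would be interesting to know whether the logarithmic improvement is possible for lotteries over deterministic SP mechanisms.

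## 5. REFERENCES

[1] E. Anshelevich and J. Postl. Randomized social choice functions under metric preferences. *Journal of Artificial Intelligence Research*, 58:797–827, 2017.

[2] H. Aziz, A. Bogomolnaia, and H. Moulin. Fair mixing: the case of dichotomous preferences. arXiv:1712.02542, 2017.

[3] E. Dokow, M. Feldman, R. Meir, and I. Nehama. Mechanism design on discrete lines and cycles. In *Proc. of EC*, 2012.

[4] B. Dutta, H. Peters, and A. Sen. Strategy-proof cardinal decision schemes. *Social Choice and Welfare*, 28:163–179, 2007. Erratum: 30:701–702, 2008.

[5] M. Feldman, A. Fiat, and I. Golomb. On voting and facility location. In *Proc. of EC*, 2016. arXiv:1512.05868.

[6] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45:665–681, 1977.

[7] Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe, and Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.

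[8] A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.

[9] P. Lu, X. Sun, Y. Wang, and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In *Proc. of EC*, pages 315–324, 2010.

[10] R. Meir, S. Almagor, A. Michaely, and J. S. Rosenschein. Tight bounds for strategyproof classification. In *Proc. of AAMAS*, 2011.

[11] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Strategyproof classification under constant hypotheses: A tale of two functions. In *Proc. of AAAI*, pages 126–131, 2008.

[12] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Strategyproof classification with shared inputs. In *Proc. of IJCAI*, pages 220–225, 2009.

[13] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 186:123–156, 2012.

[14] K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. In *Proc. of ITCS*, 2012.

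## APPENDIX

*Proof of Theorem 13(b).* For the upper bound, we apply the known squared-weight lottery [1, 10, 13] to each block. Each agent votes for the one of the block's two patterns that costs her less, with ties broken by a fixed rule. A pattern whose voters have weight $s$ is chosen with probability $s^2/(s^2+(1-s)^2)$. This probability increases with $s$, and costs add over blocks, so the mechanism is SP.

Consider a block containing $D>0$ data points. Let its better pattern have global risk $r^*$ on these points, so that the other has risk $D-r^*$. Let $s$ be the weight voting for the other pattern. If $s=0$, the block is decided optimally. Otherwise, each of these voters has cost at least $D/2$ for the better pattern, so $r^*\ge sD/2$. The ratio on the block is then at most
$$1+\frac{s^2}{s^2+(1-s)^2}\Big(\frac2s-2\Big)=\frac1{s^2+(1-s)^2}.$$
Points outside the blocks contribute equally to all concepts. Summing over the blocks proves the upper bound.

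For the lower bound, fix an SP mechanism with ratio $L$, and a coalition $S$ of weight $0<s<1$. Take $2M$ copies of one point of a block. Let each member of $S$ give the label 1 to the first $M+u$ copies, and each other agent to the first $M-v$ copies, where $1\le u,v\le M$. By Lemma 2(a), the probability $p$ of the label 1 does not depend on $u$ or $v$.

The choices $(u,v)=(1,M)$ and $(u,v)=(M,1)$ give
$$L\ge1+\max\Big\{\frac{2p(1-s)}s,\ \frac{2(1-p)s}{1-s}\Big\}-o(1),$$
where the error tends to 0 as $M\to\infty$, uniformly in $p$. The maximum is smallest at $p=s^2/(s^2+(1-s)^2)$, where its two terms are equal. Letting $M\to\infty$ gives $L\ge1/(s^2+(1-s)^2)$. ■
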